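\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{url}

\newcommand{\R}{\mathbb{R}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\II}{\mathcal{I}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}

\title{\LARGE \bf Model Reference Gaussian Process Regression:\\
A Short Proof of Tracking without Regression Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the tracking theorem of Kim, Chang, and Shim for the model reference Gaussian process regression (MR-GPR) controller. The setting is theirs: the reference model is contractive, the data are noise-free and become dense, and the inverse model has finite norm in the reproducing kernel Hilbert spaces of fixed squared exponential kernels. The proof never estimates the regression error or the posterior variance. It uses only that the controller reproduces the recorded inputs and has a Lipschitz constant independent of the data. Density is needed only at the transitions that the reference model can request. Their tracking condition for a general identification method follows from the same one-step lemma. Finally, an example shows that, for a fixed kernel, smoothness of the inverse model cannot replace finiteness of its norm.
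\end{abstract}

\section{Introduction}

Gaussian process regression (GPR) \cite{GPML} can learn, from recorded transitions of a plant, which input moves a given state to a given successor. Querying this inverse model at the successor prescribed by a reference model gives the model reference GPR (MR-GPR) controller \cite{HHH22,KCS23}. The main result of Kim, Chang, and Shim \cite[Theorem~2]{KCS23} is that, with sufficiently dense data, the closed loop stays within a prescribed distance of a contractive reference model for all time.

Their argument has three parts. The regression error is bounded through the posterior variance \cite{Kanagawa18}, the variance is shown to vanish \cite{Lederer19}, and a Lyapunov recursion turns a small regression error into a small tracking error \cite[Theorem~1]{KCS23}. The assembly is left to the reader, and it needs one more step, since the variance lemma is pointwise and the recursion requires a uniform bound. The shortest route that we can extract from the literature replaces the first two parts by a fill distance estimate, such as that of Iske \cite[Sec.~5.2]{Iske25}, and treats the error as a disturbance of a contracting system \cite{Lohmiller98}, \cite[Sec.~2.4]{Tsukamoto21}. This route still proves uniform convergence to the true inverse and then propagates the error through the plant.

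Other analyses of learned inverses also measure the controller against an ideal inverse \cite{Novara13,Jang26}. The closest to ours is that of Jang et al.\ \cite[Proposition~1]{Jang26}, who compare a closed-loop step with a recorded transition. They make this comparison through a Lipschitz constant of the true inverse and an interpolation error bound.

In this paper, we compare the controller with the data directly. If tracking fails, the plant misses some requested successor by a fixed margin. However, a nearby transition has been recorded, the controller executes that transition exactly, and the controller cannot vary quickly. These facts are incompatible. The resulting proof of the main result needs no regression error bound, posterior variance, fill distance, Lyapunov recursion, or Lipschitz constant of the plant, and it does not pass through \cite[Theorem~1]{KCS23}. The two lemmas it uses are standard and are proved in full; our contribution is their direct combination.

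The paper proceeds as follows. Section~\ref{sec:sys} proves the one-step lemma and recovers \cite[Theorem~1]{KCS23} from it. Section~\ref{sec:main} proves the main result for noise-free data, fixed kernels, and an inverse model of finite reproducing kernel Hilbert space (RKHS) norm. Section~\ref{sec:ex}, on which no proof depends, shows that the norm condition cannot be dropped. Section~\ref{sec:conc} concludes.

{\it Notation:} We write $[a;b]$ for the column vector obtained by stacking $a$ and $b$, and $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. The closure of a set $\mathcal{A}$ is $\overline{\mathcal{A}}$, and $\operatorname{dist}(\xi,\mathcal{A})$ is the distance from $\xi$ to $\mathcal{A}$.

\section{System Description and Inverse Model-Based Control}\label{sec:sys}

The plant and the reference model are
\begin{align}
x(t+1)&=f(x(t),u(t)),\label{eq:plant}\\
x_R(t+1)&=f_R(x_R(t),t),\label{eq:ref}
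\end{align}
where $f:\R^n\times\R^m\to\R^n$ and each $f_R(\cdot,t)$ are smooth. As in \cite{KCS23}, a compact input set $\UU\subset\R^m$ is given, and the reference solutions under consideration remain in a compact convex set $\XX_R$ for all $t\ge0$. Fix $\epsilon>0$ and put
\[
\XX:=\{x:\operatorname{dist}(x,\XX_R)\le\epsilon\},\qquad \CC:=\XX\times\XX.
\]
Both sets are compact and convex. We say that a function $g:\CC\to\R^m$ \emph{achieves tracking} if, for every such reference solution, the plant with $x(0)=x_R(0)$ and $u(t)=g([x(t);f_R(x(t),t)])$ satisfies
\begin{equation}\label{eq:goal}
\|x(t)-x_R(t)\|<\epsilon,\qquad\forall t\ge0.
\end{equation}
Writing $J:=\partial f_R/\partial x$, the assumptions of \cite{KCS23} are the following.

\begin{asm}\label{asm:1}
For some positive definite $\Theta$ and some $\gamma<1$, we have $J(x,t)^T\Theta J(x,t)\le\gamma\Theta$ whenever $x\in\XX$ and $t\ge0$.
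\end{asm}

\begin{asm}\label{asm:2}
(a) There is an inverse model $c:\R^{2n}\to\R^m$, that is, $y=f(x,u)$ implies $u=c([x;y])$. (b) If $x\in\XX$ and $t\ge0$, then $f_R(x,t)=f(x,u)$ for some $u\in\R^m$.
\end{asm}

Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $\Theta$, and define the norm $\|v\|_\Theta:=(v^T\Theta v/\lambda_{\min})^{1/2}$, so that $\|v\|\le\|v\|_\Theta$. Assumption~\ref{asm:1} says that, in the induced norm,
\[
q:=\sup_{x\in\XX,\,t\ge0}\|J(x,t)\|_\Theta\le\sqrt{\gamma}<1.
\]
The transitions that the reference model can request form the set
\[
\GG:=\{[x;f_R(x,t)]:x\in\XX,\ t\ge0\}\cap\CC.
\]
The next lemma is a one-step form of the usual robustness of contracting systems \cite{Lohmiller98,Tsukamoto21}.

\begin{lem}\label{lem:1}
Under Assumption~\ref{asm:1}, if $g$ does not achieve tracking, then the closed loop evaluates $g$ at some $[x;y]\in\GG$ with
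\begin{equation}\label{eq:miss}
\|f(x,g([x;y]))-y\|_\Theta\ge(1-q)\epsilon.
\end{equation}
\end{lem}

\begin{proof}
Since \eqref{eq:goal} fails, there is a first time $t+1\ge1$ with $\|x(t+1)-x_R(t+1)\|_\Theta\ge\epsilon$. Put $x:=x(t)$ and $y:=f_R(x,t)$. Then $\|x-x_R(t)\|_\Theta<\epsilon$, so $x\in\XX$. The mean value inequality on the convex set $\XX$ gives
\[
\|y-x_R(t+1)\|_\Theta\le q\|x-x_R(t)\|_\Theta\le q\epsilon.
\]
Hence $y\in\XX$ and $[x;y]\in\GG$. By the triangle inequality, $\|x(t+1)-y\|_\Theta\ge\epsilon-q\epsilon$, which is \eqref{eq:miss}.
\end{proof}

Before turning to GPR, we recover \cite[Theorem~1]{KCS23}, which concerns an arbitrary estimate $\hat c$ of $c$. Let $B:=\sup_{x\in\XX,\,t\ge0}\|J(x,t)\|$. Let $L_f$ be a Lipschitz constant of $f(x,\cdot)$, uniform in $x\in\XX$, on a set containing the applied and the ideal inputs along the closed loop. (The proof in \cite{KCS23} takes both inputs to lie in $\UU$.)

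\begin{thm}\label{thm:1}
Let Assumptions~\ref{asm:1} and~\ref{asm:2} hold, with $L_f$ as above. Then $\hat c$ achieves tracking if $\|\hat c-c\|\le M$ on $\CC$ and
\begin{equation}\label{eq:M}
\frac{2L_fM\lambda_{\max}B\epsilon+L_f^2M^2\lambda_{\max}}{\lambda_{\min}(1-\gamma)}<\epsilon^2.
\end{equation}
\end{thm}

\begin{proof}
Put $\kappa:=(\lambda_{\max}/\lambda_{\min})^{1/2}$ and $\delta:=\kappa L_fM$. From $\|v\|\le\|v\|_\Theta\le\kappa\|v\|$ we get $q\le\kappa B$, so \eqref{eq:M} yields
\[
(q\epsilon+\delta)^2\le\gamma\epsilon^2+2\kappa B\epsilon\delta+\delta^2<\epsilon^2.
\]
On $\GG$ we have $y=f(x,c([x;y]))$ by Assumption~\ref{asm:2}. For $g=\hat c$, the left side of \eqref{eq:miss} is thus at most $\delta<(1-q)\epsilon$, and Lemma~\ref{lem:1} rules out failure.
\end{proof}

\section{Model Reference Gaussian Process Regression}\label{sec:main}

For each $N$, let $\DD_N=\{(\xi_j,u_j)\}_j$ be a finite set of noise-free transitions:
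\[
\xi_j=[x_j;y_j],\qquad y_j=f(x_j,u_j),\qquad u_j\in\UU.
\]
Let $\II_N:=\{\xi_j\}_j$, with repeated samples listed once. The data may come from one experiment or many, and the sets $\DD_N$ need not be nested. For $i=1,\dots,m$, fix a squared exponential kernel
\[
k_i(\xi,\xi')=\sigma_i^2\exp\!\big(-\tfrac12(\xi-\xi')^TH_i^{-1}(\xi-\xi')\big)
\]
with $\sigma_i>0$ and $H_i$ positive definite. Its Gram matrix $\mathbf K_i:=(k_i(\xi_j,\xi_l))_{j,l}$ is positive definite. Collect the $i$-th components of the $u_j$ in a vector $\mathbf u^i$. The MR-GPR controller uses the posterior mean $\mu_N=[\mu_N^1;\cdots;\mu_N^m]$, where
\begin{equation}\label{eq:mu}
\mu_N^i=\sum_j\alpha_j^i\,k_i(\cdot,\xi_j),\qquad \mathbf K_i\alpha^i=\mathbf u^i.
\end{equation}

Let $\mathcal H_i$ be the RKHS of $k_i$ on a set containing $\CC$ and all training inputs. We use only its defining property: $k_i(\cdot,\xi)\in\mathcal H_i$, and $\langle h,k_i(\cdot,\xi)\rangle_{k_i}=h(\xi)$ for $h\in\mathcal H_i$.

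\begin{asm}\label{asm:3}
Each component $c_i$ of $c$ belongs to $\mathcal H_i$.
\end{asm}

This hypothesis is not displayed in \cite[Theorem~2]{KCS23}, but it is part of that result. It enters through the norms $\|c_i\|_{k_i}$ in \cite[Lemma~1]{KCS23}, and it is explicit in \cite[Remark~2]{HHH22}. Section~\ref{sec:ex} shows that the theorem is false without it.

The data condition of \cite{KCS23} provides radii $\rho(N)\to0$ such that, for every $\xi\in\CC$, the number of points of $\II_N$ within $\rho(N)$ of $\xi$ tends to infinity. In particular this number is eventually positive. Since $\overline{\GG}\subset\CC$, it follows that
\begin{equation}\label{eq:dense}
\lim_{N\to\infty}\operatorname{dist}(\xi,\II_N)=0,\qquad\forall\xi\in\overline{\GG},
\end{equation}
and we need nothing more.

The following lemma consists of two classical kernel estimates (see, e.g., \cite[Sec.~2]{Iske25}). We apply them to the controller instead of its error.

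\begin{lem}\label{lem:2}
Under Assumptions~\ref{asm:2} and~\ref{asm:3}, $\mu_N(\xi_j)=u_j$ for every $(\xi_j,u_j)\in\DD_N$, and $\mu_N$ is Lipschitz with a constant $L$ independent of $N$.
\end{lem}

\begin{proof}
We treat one component and drop the indices $i$ and $N$. The linear system in \eqref{eq:mu} says that $\mu(\xi_j)=u_j$, and $u_j=c(\xi_j)$. Therefore
\[
\|\mu\|_k^2=\sum_j\alpha_j\mu(\xi_j)=\sum_j\alpha_jc(\xi_j)=\langle\mu,c\rangle_k,
\]
so $\|\mu\|_k\le\|c\|_k$ by the Cauchy--Schwarz inequality. The same inequality and $1-e^{-s}\le s$ give
\begin{align*}
|\mu(\xi)-\mu(\xi')|^2&\le\|\mu\|_k^2\,\|k(\cdot,\xi)-k(\cdot,\xi')\|_k^2\\
&=2\|\mu\|_k^2\,\big(\sigma^2-k(\xi,\xi')\big)\\
&\le\|c\|_k^2\,\sigma^2\|H^{-1}\|\,\|\xi-\xi'\|^2.
\end{align*}
Summing over the components completes the proof.
\end{proof}

We can now prove the main result, which contains \cite[Theorem~2]{KCS23}.

\begin{thm}\label{thm:2}
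Let Assumptions~\ref{asm:1}--\ref{asm:3} hold, and let the noise-free data satisfy \eqref{eq:dense}. Then there is $\bar N$ such that $\mu_N$ achieves tracking for every $N>\bar N$.
\end{thm}

\begin{proof}
Suppose not. By Lemma~\ref{lem:1}, for infinitely many $N$ there is $\zeta_N=[x_N;y_N]\in\GG$ with
\begin{equation}\label{eq:bad}
\|f(x_N,\mu_N(\zeta_N))-y_N\|_\Theta\ge(1-q)\epsilon>0.
\end{equation}
Along a subsequence, $\zeta_N\to[x;y]\in\overline{\GG}$. By \eqref{eq:dense}, we can choose samples $(\zeta_N',u_N')\in\DD_N$ with $\zeta_N'\to[x;y]$, and along a further subsequence $u_N'\to u\in\UU$. The samples are transitions of the plant, so $f(x,u)=y$ by continuity. Lemma~\ref{lem:2} gives
\[
\|\mu_N(\zeta_N)-u_N'\|=\|\mu_N(\zeta_N)-\mu_N(\zeta_N')\|\le L\|\zeta_N-\zeta_N'\|,
\]
so $\mu_N(\zeta_N)\to u$. The left side of \eqref{eq:bad} thus tends to $\|f(x,u)-y\|_\Theta=0$, a contradiction.
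\end{proof}

The threshold $\bar N$ does not depend on the initial state. Fixing $\epsilon$ in advance loses nothing, since the hypotheses pass to smaller values of $\epsilon$ and the conclusion passes to larger ones.

\begin{rem}
Assumptions~\ref{asm:2} and~\ref{asm:3} enter only through Lemma~\ref{lem:2}. Under Assumption~\ref{asm:1} and \eqref{eq:dense}, the proof therefore applies to any controllers that reproduce the data and share a Lipschitz constant. In particular, the hyperparameters may be refitted for each $N$, provided that the computable numbers $\sigma_i^2\|H_i^{-1}\|(\mathbf u^i)^T\mathbf K_i^{-1}\mathbf u^i$ stay bounded, because $\|\mu_N^i\|_{k_i}^2=(\mathbf u^i)^T\mathbf K_i^{-1}\mathbf u^i$. If the applied input must lie in $\UU$, one may replace $\mu_N(\zeta)$ by a nearest point of $\UU$. The modified inputs in the proof still converge to $u\in\UU$.
\end{rem}

\begin{rem}
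Requiring density only on $\overline{\GG}$ matters when $m<n$. All training inputs lie in $\{[x;f(x,u)]:x\in\R^n,\,u\in\UU\}$, which is then a closed null set in $\R^{2n}$, while $\CC$ has interior points. So the data cannot become dense in all of $\CC$. In contrast, if $c(\GG)\subset\UU$, then one-step experiments along a dense sequence in $\GG$ satisfy \eqref{eq:dense}.
\end{rem}

\section{Illustrative Example}\label{sec:ex}

The only regularity of $c$ that is stated explicitly in \cite{KCS23} is smoothness. We show that, for a fixed kernel, this cannot replace Assumption~\ref{asm:3}, even under the data condition of \cite{KCS23}. The mechanism is the Runge phenomenon for Gaussians described by Platte and Driscoll \cite{Platte05}, combined with the Banach--Steinhaus theorem as in Vazquez and Bect \cite{Vazquez09}.

Take $n=m=1$, $k(\xi,\xi')=e^{-\|\xi-\xi'\|^2/2}$, and
\[
f(x,u)=u-a(x),\quad f_R\equiv0,\quad \XX_R=[-1,1],\quad\epsilon=1,
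\]
with $a\in C^\infty(\R)$ to be chosen. Assumptions~\ref{asm:1} and~\ref{asm:2} hold with the smooth inverse $c([x;y])=y+a(x)$, and $\CC=[-2,2]^2$. Let $\UU:=c(\CC)$.

For $p=1,2,4,\dots$, let $X_p:=\{j/p:j\in\mathbb Z,\ |j|\le2p\}$. Record the transitions in $X_1^2$, then those in $X_2^2\setminus X_1^2$, and so on. A single trajectory can do this, since each batch is the edge set of a connected symmetric digraph and so has an Euler circuit starting at $0$. The data condition of \cite{KCS23} holds with $\rho(N)$ a small multiple of $p^{-1/2}$, where $X_p^2$ is the last completed grid ($p=1$ initially).

Consider an $N$ with $\II_N=X_p^2$. Then $\mu_N([\cdot\,;0])$ equals $a$ on $X_p$ and lies in the span of the Gaussians centered on $X_p$, which is
\[
S_p=\operatorname{span}\{e^{-x^2/2}e^{jx/p}:|j|\le2p\}.
\]
It is therefore the unique interpolant $I_pa\in S_p$. Starting from $x(0)=2/3$, we obtain
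\[
x(1)-x_R(1)=(I_pa)(2/3)-a(2/3).
\]
It suffices to find $a$ for which $(I_pa)(2/3)$ is unbounded in $p$.

The element of $S_p$ that equals $1$ at $0$ and vanishes on the rest of $X_p$ is
\[
\ell_p(x)=e^{-x^2/2}\prod_{j=1}^{2p}\frac{\cosh(j/p^2)-\cosh(x/p)}{\cosh(j/p^2)-1}.
\]
For $v,w\ge0$ we have $|\cosh v-\cosh w|\ge|v^2-w^2|/2$ and $\cosh v-1\le v^2e^v/2$. Put $s:=2p/3$. Since $\sum_{j\le2p}j/p^2\le4$, these bounds and Euler's product for the sine give
\begin{align*}
|\ell_p(2/3)|&\ge e^{-5}\prod_{j=1}^{2p}\Big|1-\frac{s^2}{j^2}\Big|\\
&=e^{-5}\,\frac{|\sin\pi s|}{\pi s}\prod_{j>2p}\Big(1-\frac{s^2}{j^2}\Big)^{-1}\\
&\ge e^{-5}\,\frac{\sqrt3}{2\pi s}\exp\Big(\frac{s^2}{2p+1}\Big),
\end{align*}
which grows exponentially in $p$.

Suppose that $(I_pa)(2/3)$ were bounded in $p$ for every $a\in C^\infty(\R)$. A pointwise bounded family of continuous linear functionals on a Fr\'echet space is equicontinuous \cite[Theorem~2.6]{Rudin}. Hence there would be $C$ and $r$ with
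\[
|(I_pa)(2/3)|\le C\max_{0\le l\le r}\sup_{x}|a^{(l)}(x)|
\]
for all $a$ and $p$. Take $a(x)=\varphi(px)$, where $\varphi$ is smooth, supported in $(-1,1)$, and $\varphi(0)=1$. Then $I_pa=\ell_p$, while the right side is $O(p^r)$, a contradiction. Thus, for some smooth $a$, tracking fails at $t=1$ for infinitely many $N$.

\section{Conclusion}\label{sec:conc}

For a contractive reference model and noise-free data that become dense, the MR-GPR controller eventually achieves tracking because it reproduces the recorded transitions with a bounded Lipschitz constant. With fixed kernels, a finite RKHS norm of the inverse model supplies this bound, whereas smoothness alone does not. The argument gives no explicit value of $\bar N$ and does not address measurement noise.

\end{document}
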